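# Compressive Translation Determination from Small Overlaps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two $N$-pixel frames of a random scene are taken through the same aperture and compressed separately. They differ by an unknown integer translation and share at least a fraction $\rho$ of their area. We determine, up to a constant factor, the sketch size needed to recover the translation, for every centrally symmetric convex aperture in every fixed dimension $d\ge2$. For white Gaussian scenes and $C/n\le\rho\le1/2$, where $n$ is the inradius of the aperture, it is

$$\Theta\Big(\log N\int_{g(t)\ge\rho g(0)}\frac{dt}{g(t)}\Big)$$

bits. Here $g(t)$ is the volume of the overlap at translation $t$. The lower bound holds for arbitrary encoders, even without noise. The upper bound tolerates constant Gaussian noise and uses a binary matrix with $O(\log N)$ ones per column.

In the plane, the optimum is $\Theta(\log^2(1/\rho)\log N)$ for a rectangle and $\Theta(\rho^{-1/3}\log N)$ for a disc. For the standard right triangle it is $\Theta(\rho^{-1/2}\log N)$, and without noise no planar convex aperture needs more.

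## BACKGROUND

### 1. Field

This paper concerns the recovery of motion from compressed images, and in particular the sketch size needed to register two frames that overlap only slightly.

### 2. Description of Background

Gardiner et al. [1], building on [2], determine a translation by folding each frame to two coprime sizes, correlating the folds, and applying the Chinese Remainder Theorem. For unrestricted shifts of a square frame, this takes at least $2\sqrt N$ measurements. In their experiments ([1], FIG. 35), registration fails when the overlap becomes small, and larger folds move the boundary of failure outward. They prove no guarantee for this task and no bound on how far that boundary can be moved.

Other approaches also leave the cost of a small overlap undetermined. Ohlsson et al. [3] treat cyclic shifts, where nothing leaves the frame. Dalai and Leonardi [4] register cropped images by encoding Fourier phases. Boyle et al. [5] recover a shift of size at most $R$ between random strings from $\log R+O(1)$ bits, when $R$ is small compared with the length. Bar-Yossef et al. [6] prove sketching lower bounds for a pattern inside a longer text.

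The closest work is that of Shomorony and Kamath [7], on strings overlapping in a fraction at least $\rho$. They estimate that fraction to mean squared error $D$ with $O(\rho^{-2}\log^2(1/D))$ bits. Their lower bound does not diverge as $\rho\to0$. For noiseless frames, min-wise sampling [8] gives $O(\rho^{-1}\log N)$ bits for any aperture, using a nonlinear encoder.

## SUMMARY

We show that the cost of a small overlap depends on the shape of the aperture. For white Gaussian scenes and $C/n\le\rho\le1/2$, the optimal number of bits is $\Theta(\log N)$ times the following quantity.

| Aperture | $d=2$ | Fixed $d\ge2$ |
|---|---|---|
| Box | $\log^2(1/\rho)$ | $\log^d(1/\rho)$ |
| Ellipsoid | $\rho^{-1/3}$ | $\rho^{-(d-1)/(d+1)}$ |
| Standard simplex | $\rho^{-1/2}$ | $\rho^{-(d-1)/d}$ |

At any fixed positive noise level, the same expressions give the optimal number of real linear measurements, and binary matrices attain them. For square frames of such scenes, $O(\log^3N)$ measurements handle every overlap fraction down to $C/\sqrt N$. No encoder can do this with $o(\log^3N)$ bits.

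The main result, Theorem 16, covers all symmetric convex apertures. Among them, boxes are the cheapest and ellipsoids the most expensive, up to constants (Corollary 17). For noiseless frames and an arbitrary set of pixels, a linear program gives the optimum up to a logarithmic factor (Theorem 18).

The upper bound folds small cells of the frame separately. The cells are Macbeath regions, chosen by the packing argument of [9, 10].

The lower bound reveals the scene in lexicographic order and records how much information each pixel adds about each sketch. Translation preserves this order. Each encoder therefore has a single information profile, which must serve for every shift. We bound the mutual information between the sketches by the overlap of their shifted profiles. Averaging over shifts leads to the analogue of the Hilbert matrix for a convex domain, studied by Bampouras and Perfekt [11] and Bampouras [12]. We do not claim its boundedness as new, but include a proof because we need a constant that depends only on $d$.

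## DETAILED DESCRIPTION

### 1. Class of Images

Fix $d\ge2$ and $B\ge1$. Constants $c,C$ and those in asymptotic notation depend only on $d$ and $B$, unless stated otherwise. Logarithms are to base 2, and $e(\theta)=e^{2\pi i\theta}$.

A *texture* is a stationary centered Gaussian field $X$ on $\mathbb Z^d$ with covariance

$$\kappa(u)=\int_{[0,1]^d}f(\xi)e(\xi\cdot u)\,d\xi,\qquad \kappa(0)=1,\quad 0\le f\le B.$$

It is *white* if $f=1$. Let $W\subset\mathbb Z^d$ be a set of $N$ pixels. The frames at shift $t\in\mathbb Z^d$ are

$$x(p)=X(p)+\sigma\mu(p),\qquad y(p)=X(p+t)+\sigma\mu'(p)\qquad(p\in W).$$

Here $0\le\sigma^2\le B$, and the entries of $\mu,\mu'$ are independent standard Gaussians, independent of $X$.

#### Definitions

**Definition 1.** A *scheme* for a set of shifts $T$ consists of encoders $S=S(x)$ and $S'=S'(y)$ and a decoder, which may share randomness. For every $t\in T$, the decoder must output $t$ from $(S,S')$ with probability at least $3/4$, over the scene, the noise and the shared randomness. The scheme uses $b$ *bits* if each sketch takes at most $2^b$ values. It uses $m$ *linear measurements* if $S=Ax$ and $S'=A'y$ for real $m\times N$ matrices $A,A'$.

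**Definition 2.** A *convex aperture* is a convex body $K\subset\mathbb R^d$ containing a ball of radius $n$. For it we set $W=K\cap\mathbb Z^d$ and

$$g(t)=\operatorname{vol}(K\cap(K+t)),\qquad T_\rho=\{t\in\mathbb Z^d:g(t)\ge\rho\operatorname{vol}K\},$$

$$\Lambda(\rho)=\int_{g(t)\ge\rho\operatorname{vol}K}\frac{dt}{g(t)}.$$

The number $\Lambda(\rho)$ is invariant under affine maps of $K$. Whenever we discuss schemes for a convex aperture, we assume

$$C_0/n\le\rho\le1/2 \tag{1}$$

for a sufficiently large constant $C_0$. In particular, $n$ and $N$ are large. We may move the origin, in which case the pixels form a translate of $\mathbb Z^d$ and the shifts remain integers. Let $Q=[-1/2,1/2]^d$.

**Lemma 3.** (a) A convex body $D$ containing a ball of radius $\sqrt d$ contains between $2^{-d}\operatorname{vol}D$ and $2^d\operatorname{vol}D$ pixels.

(b) Under (1), $N=\Theta(\operatorname{vol}K)$ and $\rho\operatorname{vol}K\ge c\sqrt N$. Moreover, $|W\cap(W+t)|=\Theta(g(t))$ for $t\in T_\rho$.

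*Proof.* (a) Center the ball at the origin, so that $Q\subset D/2$. The unit cubes centered at the pixels of $D$ cover $D/2$ and lie in $3D/2$.

(b) The first claim follows from (a). Since $n\le C(\operatorname{vol}K)^{1/d}$, we have $\rho\operatorname{vol}K\ge cN^{1-1/d}\ge c\sqrt N$.

Over any hyperplane section, $K$ contains a double cone of total height at least $2n$. Hence every section has area at most $d\operatorname{vol}K/(2n)$, and $K\cap(K+t)$ has width at least $2\rho n/d$ in every direction. By John's theorem it contains a ball of radius $\rho n/d^2$, so (a) applies. ∎

### 2. Local Folding

**Definition 4.** A family $\mathcal R$ of subsets of $W$, called *cells*, is a *$\gamma$-cover* for $T$ if for each $u\in T$ there are $R_u,R'_u\in\mathcal R$ with

$$\ell_u:=|R_u\cap(R'_u+u)|\ge\gamma\max\{|R_u|,|R'_u|,\sqrt N\}.$$

In this section constants may also depend on $\gamma$. We discard unused cells. Then $|T|\le N^2$, $|\mathcal R|\le2N^2$, and every cell has at least $\gamma\sqrt N$ pixels.

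#### The Measurement Matrix

Let $q$ be a large constant and let $s=\lceil C\log N\rceil$. For $r=1,\dots,s$, draw $(\xi_r,\varphi_r)$ independently and uniformly from $[0,1)^{d+1}$, and set

$$h_r(p)=\lfloor q\,((\xi_r\cdot p+\varphi_r)\bmod1)\rfloor.$$

For every cell $R$, index $r$ and bucket $j\in\{0,\dots,q-1\}$, one row of $A$ sums the pixels $p\in R$ with $h_r(p)=j$. Each cell is thus folded $s$ times, along random directions and with random periods. Both frames use the same matrix.

#### Recovery

1. From the buckets, compute $a_{R,r}=|R|^{-1/2}\sum_{p\in R}x(p)e(h_r(p)/q)$. Project it onto the disc of radius $q$ and round it to the grid $q^{-1}\mathbb Z[i]$, obtaining $\tilde a_{R,r}$. Compute $\tilde b_{R,r}$ from $y$ in the same way.
2. For each $u\in T$, compute
$$Z(u)=\frac{\sqrt{|R_u||R'_u|}}{\ell_u}\cdot\frac1s\sum_{r=1}^s\operatorname{Re}\Big(\tilde a_{R_u,r}\,\overline{\tilde b_{R'_u,r}}\;e(-\xi_r\cdot u)\Big).$$
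3. Output a maximizer of $Z$.

The encoders can perform Step 1 themselves. Each rounded value takes $O(1)$ bits.

#### Analysis

Put $\Delta=1/(4B^2)$ and $H=3\sqrt B$. Define

$$a_R^*(\xi,\varphi)=|R|^{-1/2}\sum_{p\in R}x(p)e(\xi\cdot p+\varphi),\qquad \chi(u)=\frac1{\ell_u}\sum_{p\in R_u\cap(R'_u+u)}x(p)y(p-u),$$

and define $b_R^*$ from $y$ in the same way. Norms of these functions are taken over uniform $(\xi,\varphi)$.

**Lemma 5.** For large $N$, with probability at least $7/8$ over the frames:

(i) $|\chi(u)-\kappa(t-u)|\le\Delta/8$ for all $u\in T$;

(ii) $\|a_R^*\|_4,\|b_R^*\|_4\le H$ for all cells $R$.

*Proof.* Each frame has covariance at most $2B\cdot I$, so the pair has covariance at most $4B\cdot I$.

For (i), $\ell_u\chi(u)$ is a quadratic form in $(x,y)$ of rank $2\ell_u$ and norm $1/2$. It is therefore a combination of at most $2\ell_u$ squared independent standard Gaussians, with coefficients of magnitude at most $2B$. Its mean is $\ell_u\kappa(t-u)$. By Bernstein's inequality, (i) fails for a given $u$ with probability at most $2e^{-c\ell_u}$.

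For (ii), $a_R^*(\xi,\varphi)$ is a complex Gaussian with second moment at most $2B$, and hence fourth moment at most $12B^2$. Thus $\mathbb E\|a_R^*\|_4\le2\sqrt B$. Also,

$$\|a_R^*\|_4^2\le\|a_R^*\|_\infty\|a_R^*\|_2\le|R|^{-1/2}\|x\|_2^2,$$

so this seminorm is $|R|^{-1/4}$-Lipschitz in $x$. By Gaussian concentration it exceeds $H$ with probability at most $e^{-\sqrt{|R|}/4}$. The same holds for $b^*_R$. A union bound finishes the proof. ∎

Fix frames satisfying (i) and (ii). The remaining probabilities are over the matrix.

**Step 1.** The rounded values are close to Fourier coefficients.

**Lemma 6.** Let $\delta=(2\pi H+H^2+1)/q$. Then $\|\tilde a_R-a_R^*\|_2\le\delta$, and likewise for $\tilde b_R$.

*Proof.* The phases $(\xi\cdot p+\varphi)\bmod1$ are uniform and pairwise independent. The function $e(\lfloor q\theta\rfloor/q)-e(\theta)$ has mean zero on $[0,1)$ and magnitude at most $2\pi/q$. Hence

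$$\|a_R-a_R^*\|_2\le(2\pi/q)\|a_R^*\|_2\le2\pi H/q.$$

Projection onto the disc is 1-Lipschitz. It moves $a_R^*$ by at most $|a_R^*|^2/q$, whose $L^2$ norm is at most $H^2/q$. Rounding adds at most $1/q$. ∎

**Step 2.** If $a^*,b^*$ replaced $\tilde a,\tilde b$, orthogonality of characters would give $\mathbb EZ(u)=\chi(u)$. By Lemma 6 and Cauchy–Schwarz,

$$|\mathbb EZ(u)-\chi(u)|\le\delta(2H+\delta)/\gamma.$$

Choose $q$ to make this at most $\Delta/8$. The score $Z(u)$ averages $s$ independent terms of magnitude at most $(q+1)^2/\gamma$. By Hoeffding's inequality, with probability at least $7/8$ every score is within $\Delta/8$ of its mean. In that case $|Z(u)-\kappa(t-u)|\le3\Delta/8$ for all $u\in T$.

**Step 3.** Let $v\ne0$ be an integer vector. The set of $\xi$ with $\operatorname{dist}(\xi\cdot v,\mathbb Z)\le1/(4B)$ has measure $1/(2B)$, so it carries at most half the mass of $f$. Outside it, $1-\cos(2\pi\xi\cdot v)\ge1/(2B^2)$. Therefore $\kappa(v)\le1-\Delta$, and $t$ is the unique maximizer of $Z$. We have proved the following.

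**Theorem 7.** Suppose $T$ has a $\gamma$-cover with $k$ cells, each pixel lies in at most $w$ cells, and $N$ is large. Then there is a scheme for $T$, valid for every texture, whose matrix is binary with $O(k\log N)$ rows and $O(w\log N)$ ones per column. Each sketch can be reduced to $O(k\log N)$ bits.

### 3. Information Profiles

In this section the scene is white. Fix the shared randomness of a scheme, and order the pixels lexicographically.

**Definition 8.** The *profiles* of the encoders are the following functions on $W$, computed at $t=0$:

$$\alpha(p)=I\big(S;X(p)\mid X(p'):p'\in W,\ p'<p\big),$$

$$\beta(p)=I\big(S';X(p)\mid X(p'):p'\in W,\ p'<p\big).$$

For any nonnegative functions $\alpha,\beta$ on $W$, write $|\alpha|=\sum_p\alpha(p)$ and

$$\Phi_t(\alpha,\beta)=\sum_{p\in W\cap(W+t)}\min\{\alpha(p),\beta(p-t)\}.$$

By the chain rule, the profiles satisfy $|\alpha|=I(S;X)$ and $|\beta|=I(S';X)$. For a $b$-bit scheme both are at most $b$. For $m$ linear measurements both are at most $\frac m2\log(1+\sigma^{-2})$, as one sees by orthonormalizing the rows.

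#### Collisions

**Lemma 9.** At shift $t$, the mutual information between the sketches satisfies $I_t(S;S')\le\Phi_t(\alpha,\beta)$.

*Proof.* List $W\cup(W+t)$ as $p_1<\dots<p_L$, and put $X_j=X(p_j)$. Then

$$I(S;S'\mid X_{<j})\le I(S;S',X_j\mid X_{<j})=I(S;X_j\mid X_{<j})+I(S;S'\mid X_{\le j}).$$

The same holds with $S$ and $S'$ exchanged. Given $X_{\le L}$, the sketches are independent. Taking the better inequality at each step gives

$$I_t(S;S')\le\sum_j\min\{I(S;X_j\mid X_{<j}),\ I(S';X_j\mid X_{<j})\}.$$

The pair $(S,X|_W)$ is independent of the scene outside $W$. So the first entry of the minimum is $\alpha(p_j)$ if $p_j\in W$, and zero otherwise. Translation preserves both the order and the law of the scene. So the second entry is $\beta(p_j-t)$ if $p_j\in W+t$, and zero otherwise. ∎

Call a distribution $\nu$ on $T$ *$\tau$-hard* if

$$\sum_t\nu(t)\Phi_t(\alpha,\beta)\le\frac{|\alpha|+|\beta|}{\tau}\qquad\text{for all }\alpha,\beta\ge0.$$

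Write $\nu_*=\max_t\nu(t)$.

**Theorem 10.** If $T$ carries a $\tau$-hard distribution $\nu$, every $b$-bit scheme for $T$ on white scenes satisfies

$$b\ge\frac\tau2\Big(\frac34\log\frac1{\nu_*}-1\Big).$$

For $m$ linear measurements and $\sigma>0$, the same holds with $b=\frac m2\log(1+\sigma^{-2})$.

*Proof.* Draw $t$ from $\nu$, and fix the shared randomness so that the decoder succeeds with probability at least $3/4$. Let $P$ be the law of $(t,S,S')$, and let $P_0$ be the product of its three marginals. The law of each sketch alone does not depend on $t$. Therefore

$$D_{\rm KL}(P\|P_0)=\sum_t\nu(t)I_t(S;S')\le2b/\tau.$$

Under $P_0$ the decoder succeeds with probability at most $\nu_*$. Data processing, applied to the indicator of success, gives $D_{\rm KL}(P\|P_0)\ge\frac34\log(1/\nu_*)-1$. ∎

The bound on bits uses only that the scene pixels are independent and identically distributed. It holds over any alphabet.

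### 4. Symmetric Aperture Application

Let $K=-K$ be a convex aperture, with norm $\|\cdot\|_K$. By symmetry it contains the ball of radius $n$ about the origin. We construct a cover with $O(\Lambda(\rho))$ cells and a distribution that is $\Omega(\Lambda(\rho))$-hard.

#### Macbeath Regions

For $z\in K$, let $D(z)=(K-z)\cap(z-K)$ and $\omega(z)=\operatorname{vol}D(z)$. The *Macbeath region* $z+D(z)$ equals $K\cap(K+2z)$, so $\omega(z)=g(2z)$. By the Brunn–Minkowski inequality, $\omega^{1/d}$ is concave on $K$. The next two lemmas are forms of standard estimates [9, 10, 13].

**Lemma 11.** (a) If $z'\in z+\lambda D(z)$ with $0\le\lambda<1$, then $(1-\lambda)D(z)\subset D(z')\subset(1+\lambda)D(z)$.

(b) $D(z)\supset(1-\|z\|_K)K$, and $\omega(z)\le2d(1-\|z\|_K)\operatorname{vol}K$.

(c) If $g(t)\ge\rho\operatorname{vol}K$, then $D(t/2)\supset\frac\rho{2d}K$, and $0<g(t')\le2^dg(t)$ for all $t'\in t+\frac\rho{2d}K$.

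*Proof.* (a) Write $z'=z+\lambda u$ with $u\in D(z)$. For $v\in D(z)$, both points $z'\pm(1-\lambda)v$ lie in $z+D(z)\subset K$. For $v\in D(z')$,

$$z\pm\frac v{1+\lambda}=\frac{(z'\pm v)+\lambda(z-u)}{1+\lambda}\in K.$$

(b) The inclusion is the triangle inequality. Every point of $K\cap(K+2z)$ has norm between $2\|z\|_K-1$ and $1$, which gives the volume bound.

(c) The inclusion follows from (b). Now apply (a) with $\lambda=1/2$. ∎

Let $V(\varepsilon)$ be the fraction of $K$ on which $\omega<\varepsilon\operatorname{vol}K$.

**Lemma 12.** For $0<\rho\le1/2$ and $J=\lfloor\log(1/\rho)\rfloor$,

$$\Lambda(\rho)=\Theta\Big(\sum_{j=1}^J\frac{V(2^j\rho)}{2^j\rho}\Big).$$

In particular, $\Lambda(\rho)\ge c$ and $\Lambda(\rho/2)\le C\Lambda(\rho)$.

*Proof.* Scale so that $\operatorname{vol}K=1$. Let $F_\varepsilon=\{\omega\ge\varepsilon\}$ and $r(\varepsilon)=(\operatorname{vol}F_\varepsilon)^{1/d}$. Take $\varepsilon\le1/2$. Lemma 11(b) gives $F_\varepsilon\supset K/(2d)$, so $r(\varepsilon)\ge1/(2d)$.

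With $\theta=2^{-1/d}$, concavity gives $F_\varepsilon\supset\theta F_{2\varepsilon}+(1-\theta)K$. By Brunn–Minkowski,

$$r(\varepsilon)-r(2\varepsilon)\ge(1-\theta)(1-r(2\varepsilon))\ge(1-\theta)V(2\varepsilon)/d.$$

Thus the shell $F_\varepsilon\setminus F_{2\varepsilon}$ has volume $\Theta(V(2\varepsilon))$.

Split $\Lambda(\rho)=2^d\int_{F_\rho}dz/\omega(z)$ into these shells. The remaining region has $\omega>1/2$ and contributes $O(1)$. This is absorbed by the last term of the sum, since $V(1/2)\ge c$ by Lemma 11(b). Finally, halving $\rho$ adds the single term $V(\rho)/\rho$, which is at most twice the first term. ∎

#### The Cells

**Lemma 13.** $T_\rho$ has a $c$-cover with $O(\Lambda(\rho))$ cells, in which each pixel lies in $O(1)$ cells.

*Proof.* Choose a maximal set of points $z_i\in\frac12T_\rho$ for which the *cores* $z_i+D_i/100$ are disjoint, where $D_i=D(z_i)$. Let $R_i$ and $R_i'$ be the sets of pixels in $z_i+D_i/5$ and $-z_i+D_i/5$. Both lie in $W$.

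Take $u\in T_\rho$ and $z=u/2$. By maximality, $z+D(z)/100$ meets some core. Applying Lemma 11(a) at a common point gives $0.99D(z)\subset1.01D_i$, and hence $z-z_i\in D_i/40$. Therefore both $R_i$ and $R'_i+u$ contain every pixel of $z_i+D_i/10$. By Lemmas 3 and 11(c),

$$|R_i\cap(R'_i+u)|\ge20^{-d}\omega(z_i),\qquad |R_i|,|R'_i|\le\omega(z_i),\qquad\omega(z_i)\ge c\sqrt N.$$

So the cells form a $c$-cover.

On the $i$th core, $\omega$ lies between $0.99^d\omega(z_i)$ and $1.01^d\omega(z_i)$. Each core thus contributes at least $c$ to $\int dz/\omega(z)$. The number of cores is at most $C\Lambda(0.99^d\rho)$, which is $O(\Lambda(\rho))$ by Lemma 12.

If $p\in R_i$, then $\frac45D_i\subset D(p)\subset\frac65D_i$. The $i$th core then lies in $p+D(p)$ and has volume at least $120^{-d}\omega(p)$. This can happen for at most $120^d$ indices $i$. The cells $R_i'$ are handled by reflection. ∎

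#### The Hard Distribution

We weight each shift by the reciprocal of its overlap. The following Hilbert inequality (see [11, 12]) controls all overlap sizes at once.

**Lemma 14.** For nonnegative $f_1,f_2\in L^2(K)$,

$$\iint_{K\times K}\frac{f_1(u)f_2(v)}{\omega((u+v)/2)}\,du\,dv\le C\|f_1\|_2\|f_2\|_2.$$

*Proof.* Let $h_K$ be the support function of $K$. For an interior point $z$, let $P$ be the polar body of $K-z$. The polar of $D(z)$ is $\operatorname{conv}(P\cup-P)$, which lies in $P-P$. By John's theorem its volume is at least $c/\omega(z)$. The Rogers–Shephard inequality, $\operatorname{vol}(P-P)\le\binom{2d}d\operatorname{vol}P$, now gives

$$\frac1{\omega(z)}\le C\,d!\operatorname{vol}P=C\int_{\mathbb R^d}e^{-(h_K(\eta)-z\cdot\eta)}\,d\eta.$$

For $z=(u+v)/2$, integration in $r$ and rescaling of $\eta$ show that the last integral equals

$$2^{d+1}\int_{\mathbb R^d}\int_{r\ge h_K(\eta)}e^{-(r-u\cdot\eta)}e^{-(r-v\cdot\eta)}\,dr\,d\eta. \tag{2}$$

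In (2), both $r-u\cdot\eta$ and $r-v\cdot\eta$ are nonnegative. We may therefore change the function $e^{-r}$ freely on the negative axis. Let $\psi(r)=e^{-r}$ for $r\ge0$ and $\psi(r)=0$ for $r<-1$. On $[-1,0)$, let $\psi$ be a polynomial chosen so that $\int r^j\psi(r)\,dr=0$ for $0\le j<d$. Such a polynomial exists because the Gram matrix of the monomials is invertible.

Then $\hat\psi\in L^2$ vanishes to order at least $d$ at zero, so

$$J_d=\int|\hat\psi(\lambda)|^2|\lambda|^{-d}\,d\lambda<\infty.$$

Set $Lf_i(\eta,r)=\int_Kf_i(u)\psi(r-u\cdot\eta)\,du$. By (2) and Cauchy–Schwarz, the double integral in the lemma is at most $C\|Lf_1\|_2\|Lf_2\|_2$, with norms over all of $\mathbb R^{d+1}$. The Fourier transform of $Lf_i$ in $r$ is $\hat\psi(\lambda)\hat f_i(\lambda\eta)$. By Plancherel's theorem,

$$\|Lf_i\|_2^2=\int|\hat\psi(\lambda)|^2\int|\hat f_i(\lambda\eta)|^2\,d\eta\,d\lambda=J_d\|f_i\|_2^2.\qquad∎$$

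**Lemma 15.** Let $G=\sum_{t\in T_\rho}1/g(t)$, and let $\nu(t)=1/(Gg(t))$ on $T_\rho$. Then $\nu$ is $c\Lambda(\rho)$-hard and $\nu_*\le C/\sqrt N$.

*Proof.* We first show that $G\ge c\Lambda(\rho)$. The set $F=\{v:g(v)\ge\rho\operatorname{vol}K\}$ is convex, and $K/d\subset F\subset2K$. Put $\theta=d^2/n$, so that $Q\subset\theta K/d$. For $v\in F$, let $t(v)$ be an integer point nearest to $(1-\theta)v$.

Convexity gives $t(v)\in T_\rho$. Also $t(v)-v\in3\theta K$, so $g(t(v))\le2^dg(v)$ by (1) and Lemma 11(c). Each integer point has a preimage of volume at most $(1-\theta)^{-d}\le2$. Hence $\Lambda(\rho)\le2^{d+1}G$. With Lemmas 3 and 12, this also gives

$$\nu_*\le\frac1{G\rho\operatorname{vol}K}\le\frac C{\sqrt N}.$$

Next, for $p\in W$, let $U_p$ be the ball of radius $1/4$ about $(1-1/n)p$. These balls are disjoint, they lie in $K$, and $U_p\subset p+\frac2nK$. If $p-p'\in T_\rho$, $u\in U_p$ and $v\in-U_{p'}$, then Lemma 11(c) gives

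$$\omega((u+v)/2)=g(u+v)\le2^dg(p-p').$$

Given $\alpha,\beta\ge0$, apply Lemma 14 to $f_1=\sum_p\sqrt{\alpha(p)}\,\mathbf 1_{U_p}$ and $f_2=\sum_p\sqrt{\beta(p)}\,\mathbf 1_{-U_p}$. We obtain

$$\sum_{t\in T_\rho}\frac{\Phi_t(\alpha,\beta)}{g(t)}\le\sum_{\substack{p,p'\in W\\p-p'\in T_\rho}}\frac{\sqrt{\alpha(p)\beta(p')}}{g(p-p')}\le C\sqrt{|\alpha||\beta|}\le C(|\alpha|+|\beta|).$$

Dividing by $G$ finishes the proof. ∎

Theorem 7 with Lemma 13, and Theorem 10 with Lemma 15, give the main result.

**Theorem 16.** Let $K$ be a centrally symmetric convex aperture, and assume (1).

(a) There is a scheme for $T_\rho$, valid for every texture, whose matrix is binary with $O(\Lambda(\rho)\log N)$ rows and $O(\log N)$ ones per column. Each sketch can be reduced to $O(\Lambda(\rho)\log N)$ bits.

(b) On white scenes, every scheme for $T_\rho$ needs $\Omega(\Lambda(\rho)\log N)$ bits, even if $\sigma=0$. If $\sigma>0$, every linear scheme needs $\Omega(\Lambda(\rho)\log N/\log(1+\sigma^{-2}))$ real measurements.

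The constants do not depend on $K$ or $\rho$.

#### Examples

**Corollary 17.** For every symmetric convex body and $0<\rho\le1/2$,

$$c\log^d(1/\rho)\le\Lambda(\rho)\le C\rho^{-(d-1)/(d+1)}.$$

Boxes attain the lower order, and ellipsoids attain the upper order.

*Proof.* We use the following known estimate [10, 13]. For every convex body and $\varepsilon\le\varepsilon_0(d)$,

$$c\,\varepsilon\log^{d-1}(1/\varepsilon)\le V(\varepsilon)\le C\varepsilon^{2/(d+1)}.$$

It is usually stated for the union of the caps of relative volume at most $\varepsilon$. The same sources show that, near the boundary, the smallest cap containing $z$ has volume $\Theta(\omega(z))$. Both inequalities now follow from Lemma 12.

For the unit cube, $g(t)=\prod_i(1-|t_i|)$ on its support, which gives $\Lambda(\rho)=(2\ln(1/\rho))^d/d!$. For the unit ball, $\omega(z)=\Theta((1-|z|)^{(d+1)/2})$. Hence $V(\varepsilon)=\Theta(\varepsilon^{2/(d+1)})$, and Lemma 12 applies again. ∎

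### 5. General Aperture Application

#### Arbitrary Sets of Pixels

For a set $W$ of $N\ge2$ pixels and a nonempty $T\subset W-W$, define

$$\tau(W,T)=\min\{|\alpha|+|\beta|:\ \alpha,\beta\ge0,\ \Phi_t(\alpha,\beta)\ge1\text{ for all }t\in T\}.$$

This is the value of a linear program, and it lies between $2$ and $2N$.

**Theorem 18.** Let $\tau=\tau(W,T)$. On noiseless white scenes, $O(\tau\log N)$ bits suffice for $T$. If $\tau\ge16$, then $\frac18\tau\log\tau$ bits are necessary.

*Proof.* Each $\Phi_t$ is concave and homogeneous. By the minimax theorem,

$$\frac1\tau=\max_{|\alpha|+|\beta|=1}\min_t\Phi_t(\alpha,\beta)=\min_\nu\max_{|\alpha|+|\beta|=1}\sum_t\nu(t)\Phi_t(\alpha,\beta).$$

So a $\tau$-hard distribution $\nu$ exists. Taking $\alpha,\beta$ to be indicators of two pixels that differ by $t$ shows that $\nu(t)\le2/\tau$. Theorem 10 gives the lower bound.

For the upper bound we use coordinated sampling, as in [8, 14]. Apply the Gaussian distribution function to each pixel value, making it uniform on $[0,1]$. Let $\alpha,\beta$ be optimal. The first encoder lists each pixel $p$ whose value is at most $3\alpha(p)$, together with the first $\lceil2\log N\rceil+6$ bits of that value. The second does the same with $\beta$. Each list is cut off after $24\tau$ entries. The decoder finds an entry $p$ of the first list and an entry $p'$ of the second with equal recorded values, and outputs $p-p'$.

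There are three ways to fail:

1. No scene pixel is selected by both encoders. This has probability at most $e^{-3\Phi_t(\alpha,\beta)}<1/16$.
2. A list is cut off. By Markov's inequality, this has probability at most $1/8$.
3. Two distinct pixels of $W\cup(W+t)$ have the same truncated value. This has probability at most $1/32$.

The total is less than $1/4$. ∎

#### Convex Apertures Without Symmetry

**Theorem 19.** Assume (1), and put $M=\rho^{-(d-1)/d}$.

(a) For every convex aperture, $O(M\log N)$ bits suffice for $T_\rho$ on noiseless white scenes.

(b) Let $K=\{u\ge0:\sum_iu_i\le L\}$ with $L$ an integer. Then the bounds on bits and measurements in Theorem 16 hold with $M$ in place of $\Lambda(\rho)$, and a binary matrix attains the upper bound.

*Proof.* (a) Center the John ellipsoid $E$ at the origin, so that $E\subset K\subset dE$. Then $K-K\subset2dK$ and $Q\subset(C/n)K$. Let $\delta(p)=1-\|p\|_K$, where $\|\cdot\|_K$ is the gauge of $K$. Then $p+\delta(p)K\subset K$.

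Suppose $p\in K\cap(K+t)$. Shrinking $K+t$ about $p$ by the factor $\delta(p)/(2d)$ gives a subset of both bodies. Hence

$$\delta(p)^d\operatorname{vol}K\le(2d)^dg(t).$$

The same holds for $\delta(p-t)$. Set

$$\alpha(p)=\beta(p)=\frac{C_1}{\max\{\rho,\delta(p)^d\}\operatorname{vol}K}.$$

For $t\in T_\rho$, every term of $\Phi_t$ is at least $C_1/((2d)^dg(t))$. By Lemma 3(b), $\Phi_t\ge1$ when $C_1$ is a large enough constant.

For $r\ge1/n$, the unit cubes about pixels with $\delta(p)\le r$ lie in the shell $1-r-C/n\le\|u\|_K\le1+C/n$. There are thus $O(r\operatorname{vol}K)$ such pixels. Summing over $r=2^j\rho^{1/d}$ for $j\ge0$ gives $|\alpha|=O(M)$. Now apply Theorem 18.

(b) *Upper bound.* For $t\in T_\rho$, the overlap $K\cap(K+t)$ is a translate of $(j/L)K$ for an integer $j\ge\rho^{1/d}L$. It meets $\partial K$, since otherwise the connected set $K+t$ would lie in the interior of $K$.

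Let $w$ be the power of two with $j\le w<2j$. The overlap lies in a cube $wa+[0,2w]^d$ with $a\in\mathbb Z^d$, and this cube meets $\partial K$. The same is true of $K\cap(K-t)$. Take as cells the intersections of $W$ with all such cubes. By Lemma 3(b) they form a $c$-cover. There are $O((L/w)^{d-1})$ cells at scale $w$, and $O(M)$ in total. Theorem 7 applies.

*Lower bound.* Let $j=\lceil\rho^{1/d}L\rceil$. Let $\nu$ be uniform on the nonnegative integer vectors $t$ with $\sum_it_i=L-j$. There are at least $cL^{d-1}$ of them, so $\nu_*\le C/\sqrt N$. The overlap at such a shift is $t+(j/L)K$, so $t\in T_\rho$. A given pixel lies in at most $(j+1)^{d-1}$ of these overlaps. Therefore

$$\sum_t\nu(t)\Phi_t(\alpha,\beta)\le C\Big(\frac{j+1}L\Big)^{d-1}|\alpha|\le\frac{C|\alpha|}M.$$

Theorem 10 finishes the proof. ∎

### 6. Conclusion

For white Gaussian scenes seen through a symmetric convex aperture, and overlaps in the range (1), folding is optimal among all encoders up to a constant factor, provided that the Macbeath regions are folded separately.

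The upper bounds are proved for Gaussian textures and integer shifts, not for the natural images tested in [1]. We have not optimized the constants or the decoder, which scores every admissible shift.
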